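# How Many Pixels Determine Region-Wise Scaling Factors in a Hyperspectral Image?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale correction divides each pixel of a hyperspectral image by one estimated number. Sumanasekara et al. mention using one number per spectral region instead, but regard that problem as highly underdetermined. We compute exactly how underdetermined it is. Consider a generic noise-free image with $K$ endmembers, $N$ pixels and $L$ bands, split into $R\ge2$ regions of which the narrowest has $L_{\min}$ bands. One scalar per pixel and one gain per region always remain free. Apart from these, the possible corrections are finite in number if and only if $L_{\min}\ge2$, $L\ge K+R$ and

$$N\ \ge\ N^*=K+\left\lceil (K-1)\max\left\{\frac1{L_{\min}-1},\ \frac{R-1}{L-K-R+1}\right\}\right\rceil .$$

One further pixel makes the correction unique, except in one previously known family. No assumption is made on the distribution or smoothness of the factors. The same formula gives the minimal number of points for projective reconstruction with any number of cameras of any dimensions.

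## I. Introduction

Hyperspectral unmixing writes each pixel as a convex combination of a few endmember spectra. Uneven illumination disturbs this description. Sumanasekara et al. [1] model the disturbance by one factor $\mu_i$ per pixel, which they remove by perspective projection onto an estimated hyperplane.

Illumination can also change colour, as it does in shadows [2]. The Discussion of [1] considers allowing a separate factor for each band, or for each of several spectral regions. It concludes that either option would need strong priors and could not serve as a standalone preprocessing step.

We ask what the geometry alone determines. For single bands the conclusion of [1] is correct. For regions of just two bands it is not: with at least $(K-1)^2$ such regions and $K\ge3$, exactly $2K+1$ pixels are needed to determine the wavelength-dependent part of the scaling.

The contributions are:

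1. A formula for the dimension of the ambiguity, for every choice of $K$, $N$ and region sizes (Theorem 1).
2. The exact pixel threshold for finite ambiguity, and a classification of the minimal problems for projective reconstruction from points seen in all views (Corollary 1).
3. The threshold for uniqueness, to within one pixel in general and exactly in several families (Theorem 2 and Proposition 2).

Table I lists the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N,K,L,R$ | Numbers of pixels, endmembers, bands and regions |
| $L_r$ | Number of bands in region $r$ |
| $k,\ n,\ \rho,\ D$ | $K-1,\ N-K,\ R-1,\ L-K$ |
| $X=MA$ | Undistorted image, with columns $x_i$ |
| $X_r,\ u^{(r)}$ | Rows of $X$, or entries of $u$, in region $r$ |
| $\mu*X$ | $X$ with each block $x_i^{(r)}$ multiplied by $\mu_{ri}$ |
| $t_+$ | $\max(t,0)$ |

## II. Related Work

### A. Scaling Models in Unmixing

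The extended linear mixing model [3] scales each endmember in each pixel, and its generalization [4] lets that scale depend on the band. Both are fitted with regularization. Our question is whether the data determine region-wise factors before any regularizer is chosen.

### B. Projective Reconstruction

The endmember matrix of one region defines a projection $\mathbb P^{K-1}\dashrightarrow\mathbb P^{L_r-1}$, that is, a camera. The scaling factors then play the role of the projective depths of Sturm and Triggs [5].

The closest result is due to Hartley and Schaffalitzky [6], with an algebro-geometric version by Ito, Miura and Ueda [7]. It says that the variety of *all* point correspondences determines generic cameras, with one exception. It does not give the minimal number of points. That number is classical for particular formats [8]–[10], and minimal problems for pinhole cameras in three-dimensional space have been catalogued [11], [12]. We know of no earlier determination for arbitrary formats.

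Several of our tools are established:

- Lemma 1 is the usual count for recovering one camera from known points; see [13].
- The linearized rank test follows the practice of rigidity theory and matrix completion [14].
- Deducing uniqueness from one redundant point parallels Tanigawa's theorem on global rigidity [15].
- Proposition 2 uses the Gale transform [16]. Its case $K=3$ is the dual, in the sense of [17], of the known ambiguity of three one-dimensional views.

The main new step is Proposition 1.

## III. Methodology

### A. Problem Setup

Let $K,R\ge2$ and $L,N>K$. The bands are partitioned into $R$ known regions, and we observe

$$y_i^{(r)}=\mu_{ri}\,M_r a_i,\qquad\text{that is,}\qquad Y=\mu*X .$$

The factors $\mu_{ri}>0$ are arbitrary.

An estimate $\hat\mu$ is consistent with linear mixing only if dividing by it leaves a matrix of rank at most $K$. That matrix is $\lambda*X$, where $\lambda_{ri}=\mu_{ri}/\hat\mu_{ri}$. Residuals of the form $\lambda_{ri}=\gamma_r\nu_i$ never change the rank, and we call them *trivial*.

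To remove them, let $\mathbb T$ be the group of $R\times N$ arrays of nonzero complex numbers whose first row and first column consist of ones. Define

$$\Lambda(X)=\{\lambda\in\mathbb T:\ \operatorname{rank}(\lambda*X)\le K\}.$$

This set does not depend on $\mu$. The correction is *unique* if $\Lambda(X)=\{\mathbf 1\}$.

Let $\mathcal D$ be the irreducible variety of complex $L\times N$ matrices of rank at most $K$. A statement holds for *generic* $X$ if it holds outside a proper algebraic subset of $\mathcal D$. Rescaling the columns of $X$ leaves $\Lambda(X)$ unchanged. Our results therefore apply to almost every nonnegative $M$ and almost every $A$ with columns in the simplex.

### B. Motivation

Up to column scalings, the row space of $X$ has $k(n-1)$ parameters. Requiring the corrected rows of region $r$ to lie in this space gives $L_rn$ equations and introduces $N-1$ unknown ratios. The net contribution of the region is

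$$c_r=L_rn-(N-1)=(L_r-1)n-k .$$

Summing over the regions gives

$$\sum_r c_r-k(n-1)=Dn-\rho(N-1)=(L-K-R+1)\,n-\rho k. \tag{1}$$

This is only a count. All regions involve the same pixels, so their equations could be dependent. We show that the count is correct once regions with $c_r<0$ are treated separately.

### C. Methodology Overview

The argument has three steps.

1. **Linearization.** We express $\dim\Lambda(X)$ through the rank of a linear map.
2. **Rank computation.** We find a limiting configuration in which this map splits into small blocks, with the equations shared evenly among them.
3. **Uniqueness.** One spare band or pixel eliminates the finitely many false corrections.

### D. Linearization

For $X$ of rank $K$, choose full-rank matrices $P\in\mathbb C^{D\times L}$ and $G\in\mathbb C^{N\times n}$ with $PX=0$ and $XG=0$. Let $P_r$ consist of the columns of $P$ in region $r$, and let $g_i$ be row $i$ of $G$. The tangent space of $\mathcal D$ at $X$ is $\{\dot X:P\dot XG=0\}$. We therefore define, for $\dot\lambda\in\mathbb C^{R\times N}$,

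$$T_X(\dot\lambda)=P(\dot\lambda*X)G=\sum_{r,i}\dot\lambda_{ri}\,(P_rx_i^{(r)})\otimes g_i .$$

This map vanishes on the arrays $\dot\lambda_{ri}=\gamma_r+\nu_i$. Its rank is thus at most $\min\{\rho(N-1),Dn\}$.

Consider the map $\Theta(\mu,X)=\mu*X$ on $\mathbb T\times\mathcal D$. Its fibre through $(\mu,X)$ is isomorphic to $\Lambda(X)$, and the rank of its differential does not depend on $\mu$. By the fibre dimension theorem and generic smoothness, every component of $\Lambda(X)$ has dimension

$$\rho(N-1)-\operatorname{rank}T_X \tag{2}$$

when $X$ is generic.

The following two rank statements are proved in Appendices A–C.

**Lemma 1.** *For generic $X$, the map $S_r(\nu)=X_r\operatorname{diag}(\nu)G$ on $\mathbb C^N$ has rank $\min\{N-1,L_rn\}$. Hence it is onto if $c_r\le0$, and its kernel consists of the constant vectors if $c_r\ge0$.*

**Proposition 1.** *If every $c_r\ge0$, then $\operatorname{rank}T_X=\min\{\rho(N-1),Dn\}$ for generic $X$.*

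### E. Degrees of Freedom in $\mu$

**Theorem 1.** *For generic $X$, every component of $\Lambda(X)$ has dimension*

$$\delta=\sum_r(-c_r)_+ +\Big(k(n-1)-\sum_r(c_r)_+\Big)_+ .$$

The proof is in Appendix C.

Call a choice of sizes a *minimal problem* if a generic complex $L\times N$ matrix admits a finite, nonzero number of corrections in $\mathbb T$.

**Corollary 1.** *For generic $X$, the set $\Lambda(X)$ is finite if and only if*

$$L_{\min}\ge2,\qquad L\ge K+R,\qquad N\ge N^*. \tag{3}$$

*The minimal problems are exactly those with*

$$(L-K)(N-K)=(R-1)(N-1),\qquad (L_{\min}-1)(N-K)\ge K-1 .$$

*Proof.* We have $\delta=0$ exactly when all $c_r$ and the quantity (1) are nonnegative, which is (3). Minimality means that, in addition, $\dim\mathbb T+\dim\mathcal D=LN$. This says that (1) vanishes. ∎

Positivity does not remove the ambiguity when $\delta>0$. Let $M$ and $A$ be generic and positive. By the constant rank theorem, the real points of $\Lambda(X)$ near $\mathbf 1$ form a manifold of dimension $\delta$. Each gives a matrix $X'$ of rank $K$ near $X$. Using pseudoinverses, it factors as $M'A'$ with $M'=X'A^+$ and $A'=(M')^+X'$. These are close to $M$ and $A$, so they are positive.

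### F. Uniqueness of the Correction

**Theorem 2.** *Assume (3). The correction is unique for generic $X$ in each of these cases:*

- *(a) Some region has at least $K$ bands.*
- *(b) Some band can be deleted so that (3) still holds, with $N^*$ recomputed.*
- *(c) $N\ge N^*+1$, and the format is not $R=K\ge3$ with every $L_r=2$.*

The format excluded in (c) is the exception of [6], [7], which has a second solution for every $N$. The extra pixel in (c) cannot always be dropped, however many bands are available.

**Proposition 2.** *If $K\ge3$, every $L_r=2$ and $N=2K$, then the correction is not unique for generic $X$.*

The proofs are in Appendices D and E. For two-band regions with $K\ge3$ and $R\ge(K-1)^2$, we have $N^*=2K$. In that case uniqueness holds exactly when $N\ge2K+1$.

### G. Use as a Preprocessing Step

Suppose the correction is unique, and normalize it to leave region 1 unchanged. The corrected pixels are then

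$$\hat y_i=\mu_{1i}\,(\Gamma M)\,a_i ,$$

where $\Gamma$ is diagonal and constant on each region. This is the scalar model of [1], with rescaled endmembers and the true abundances. The hyperplane method of [1] can follow, and its statistical assumptions are needed only for the factors of region 1.

If region 1 has at least $K$ bands, the correction is a linear computation. Take a matrix $G'$ whose columns span $\ker Y_1$. For each $r$, solve $Y_r\operatorname{diag}(\nu)G'=0$ and output $Y_r\operatorname{diag}(\nu)$. Under (3), Lemma 1 shows that $\nu$ is unique up to scale.

## IV. Examples

Table II evaluates the results. It contains no measurements. The first three rows agree with the classical counts, and their non-uniqueness statements come from [8]–[10]. The last three use the band and endmember counts of the datasets in [1].

**Table II. Pixel thresholds**

| $K$ | Region sizes | $N^*$ | Least $N$ giving uniqueness |
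|---|---|---|---|
| 4 | 3, 3 | 7 | 8 |
| 4 | 3, 3, 3 | 6 | 7 |
| 3 | 2, 2, 2 | 7 | none |
| 10 | six of size 3 | 25 | 25 or 26 |
| 3 | 78 of size 2 (Samson) | 6 | 7 |
| 4 | 81 of size 2 (Urban) | 8 | 9 |
| 5 | 214 of size 2, one of size 3 (synthetic) | 10 | 10 |

In the last row, Theorem 2(b) applies. A single three-band region removes the second solution of Proposition 2.

The total parameter count alone can mislead. For $K=4$, $N=6$ and sizes $(3,3,3,3,2)$, there are 20 equations and 20 unknowns, yet $\delta=1$.

## V. Discussion

With one band per region, every generic matrix of rank $K$ explains the data equally well. With two bands per region and enough regions, a number of pixels linear in $K$ reduces the problem to the scalar one.

The results concern generic noise-free images with known $K$ and known region boundaries. They give no error rates under noise. They also give no efficient algorithm at the threshold when every region has fewer than $K$ bands. Finally, we have not decided uniqueness at exactly $N=N^*$ outside the cases of Theorem 2(a), Theorem 2(b), Proposition 2 and the classical formats. Our non-uniqueness statements for finite $\Lambda(X)$ allow factors that are not positive.

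## VI. Conclusion

We determined the dimension of the ambiguity in region-wise scale correction for all sizes. This gives the exact number of pixels at which the ambiguity becomes finite, and the number needed for uniqueness to within one. The same results settle the minimal point count for projective reconstruction in arbitrary dimensions.

## Appendix

All pairings are bilinear. We repeatedly use the fact that, on an irreducible parameter space, the generic rank of a matrix with polynomial entries is at least its rank at any one point.

### A. Test Images and Proof of Lemma 1

Given $u_0,\dots,u_k\in\mathbb C^L$, vectors $b_1,\dots,b_k\in\mathbb C^n$ and scalars $\epsilon_1,\dots,\epsilon_k$, put

$$v_j=u_0+\sum_{h=1}^k\epsilon_hb_{hj}u_h,\qquad X=[u_0,\epsilon_1u_1,\dots,\epsilon_ku_k,v_1,\dots,v_n]. \tag{4}$$

If the $u_h$ are independent and all $\epsilon_h\neq0$, then $X$ has rank $K$. We may take the rows of $G$ to be

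$$-\mathbf 1,\ -b_1,\dots,-b_k,\ e_1,\dots,e_n .$$

*Proof of Lemma 1.* The map $S_r$ kills constant vectors, which gives the upper bound. For the image (4), its range contains the tensors $v_j^{(r)}\otimes e_j$ and $u_h^{(r)}\otimes b_h$ for $h\ge1$.

Specialize these $n+k$ tensors to $\epsilon=0$ and $u_0^{(r)}=e_1$. Choose the $u_h^{(r)}\otimes b_h$ to include as many of the remaining standard basis tensors as possible. The span then has dimension $\min\{n+k,L_rn\}$, so it has at least this dimension for generic parameters. ∎

We need the same device for $T_X$. A *tuple* will mean a list $\phi=(\phi_1,\dots,\phi_R)$ of vectors with sum zero, and $\langle\phi\rangle$ denotes their span. A family of tuples has *width at most $m$* if, for each $r$, its $r$-th vectors span a space of dimension at most $m$.

**Lemma 2.** *Let $\phi^0,\dots,\phi^k$ be tuples in $\mathbb C^D$ of width at most $L_{\min}$. For arbitrary $b_h\in\mathbb C^n$ and $\epsilon_h\in\mathbb C$, put $\chi^j=\phi^0+\sum_h\epsilon_hb_{hj}\phi^h$. Then the generic rank of $T_X$ is at least*

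$$\dim\Big(\sum_{j=1}^n\langle\chi^j\rangle\otimes e_j+\sum_{h=1}^k\langle\phi^h\rangle\otimes b_h\Big). \tag{5}$$

*Proof.* By the width bound, there are $P\in\mathbb C^{D\times L}$ and $u_h\in\mathbb C^L$ with $P_ru_h^{(r)}=\phi_r^h$. The zero sums give $Pu_h=0$.

The set of all $(P,u_0,\dots,u_k)$ with $Pu_h=0$ is irreducible. Indeed, $\dim\ker P\ge K$, so some $K$-dimensional subspace $U\subseteq\ker P$ contains every $u_h$. The set is therefore the image of the vector bundle over the Grassmannian whose fibre at $U$ is $\{P:P|_U=0\}\times U^K$.

We may thus pass to generic parameters without decreasing (5). Then $P$ has rank $D$, the $u_h$ are independent, and all $\epsilon_h\ne0$. For the image (4), the space in (5) lies in the range of $T_X$. ∎

### B. A Cyclic Construction of Width Two

**Lemma 3.** *Let $1\le q<\rho$ and $\kappa\ge1$. There are tuples $\phi^0,\dots,\phi^\kappa$ in $\mathbb C^{\rho+q}$ of width at most two, and choices of $b_h$ and $\epsilon_h$, for which (5), with $\kappa$ in place of $k$, equals $\rho n+\min\{\rho\kappa,qn\}$.*

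*Proof.* Identify $\mathbb C^{\rho+q}$ with the polynomials in $w$ of degree less than $\rho+q$. Write $f[s]$ for the coefficient of $w^s$ in $f$. Let $E$ be the subspace of polynomials of degree less than $\rho$. For $\eta\ne0$, let

$$F=\Big\{\sum_{s=0}^{\rho+q-1}\eta^{s^2}\xi_{s\bmod\rho}\,w^s:\ \xi\in\mathbb C^\rho\Big\}.$$

Thus $F$ is defined by equations $f[s+\rho]=\theta_sf[s]$ for $0\le s<q$, with all $\theta_s\ne0$. The first $\rho$ coefficients are coordinates on $F$.

*Step 1: constructing the tuples.* Put $d=\rho-q\ge1$. For $\psi\in E$ and $z\in\mathbb C$, the polynomial $f=(w^q-z)\psi$ lies in $F$ exactly when

$$\psi[s+d]=-\theta_sz\,\psi[s]\qquad(0\le s<q).$$

The solutions have free parameters $z,y_0,\dots,y_{d-1}$ and are given by

$$\psi[s]=\pi_s\mathfrak m_s\quad(0\le s<\rho),\qquad \mathfrak m_s=z^{\lfloor s/d\rfloor}y_{s\bmod d},$$

with constants $\pi_s\ne0$. The monomials $\mathfrak m_s$, $s\ge0$, are distinct. Hence $\psi[0],\dots,\psi[\rho-1]$ are linearly independent functions of the parameters.

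The same is true of

$$f[s]=\pi_{s-q}\mathfrak m_{s-q}-\pi_s\mathfrak m_{s+d}\qquad(0\le s<\rho),$$

where the first term is absent if $s<q$, because their monomials of highest index are distinct.

Choose $R=\rho+1$ generic parameter values, giving pairs $(\psi_r,f_r)$. Any $\rho$ of the $\psi_r$ form a basis of $E$, and any $\rho$ of the $f_r$ form a basis of $F$. So there are relations $\sum\alpha_r\psi_r=0$ and $\sum\beta_rf_r=0$ with no zero coefficient. Define

$$\phi_r^0=\alpha_rw^q\psi_r,\qquad \phi_r^1=-\alpha_r\psi_r,\qquad \phi_r^h=\beta_rf_r\quad(h\ge2).$$

These vectors lie in the span of $\psi_r$ and $w^q\psi_r$, so the width is at most two.

Take $\epsilon_1=1$ and $\epsilon_h=0$ for $h\ge2$, and write $b_{1j}=t_j$. Then

$$\langle\chi^j\rangle=(w^q-t_j)E,\qquad\langle\phi^1\rangle=E,\qquad\langle\phi^h\rangle=F\quad(h\ge2).$$

*Step 2: passing to a quotient.* The first sum in (5) has dimension $\rho n$. After dividing by it, we must give maximal rank to the map

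$$E\oplus F^{\kappa-1}\to\bigoplus_{j=1}^n\mathbb C[w]/(w^q-t_j),\qquad (f^h)_h\mapsto\Big(\sum_hb_{hj}f^h\Big)_j. \tag{6}$$

For fixed nonzero $t_j$, multiplying $(b_{1j},\dots,b_{\kappa j})$ by a nonzero number does not change this rank. We may therefore ignore the condition $b_{1j}=t_j$, provided we find a solution with all $b_{1j}\ne0$.

*Step 3: taking a limit.* Set

$$\tau_j=(j-1)q\bmod\rho,\qquad t_j=\eta^{-q(2\tau_j+q-1)} .$$

Write $f^h[s]=\eta^{s^2}\xi^h_s$. The variables with $s<\rho$ are coordinates on the domain of (6). For $s\ge\rho$ we have $\xi_s^1=0$, and $\xi^h_s=\xi^h_{s-\rho}$ when $h\ge2$.

In the $j$-th quotient use the basis $w^a$, $\tau_j\le a<\tau_j+q$. The coefficient of $w^a$ in the class of $f^h$ is

$$\eta^{a^2}\sum_{s\equiv a\ (\mathrm{mod}\ q)}\eta^{(s-a)(s+a-2\tau_j-q+1)}\,\xi_s^h .$$

Both factors of the inner exponent are positive if $s\ge a+q$, and both are negative if $s\le a-q$. After dividing row $(j,a)$ by $\eta^{a^2}$, the matrix of (6) is therefore polynomial in $\eta$. At $\eta=0$ that row is

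$$\sum_hb_{hj}\,\xi^h_a .$$

*Step 4: computing the limiting rank.* The limiting matrix splits into $\rho$ blocks according to $a\bmod\rho$. Each block has $\kappa$ columns.

Listed in order of $(j,a)$, the $qn$ rows visit the blocks cyclically. Each block therefore receives $\lfloor qn/\rho\rfloor$ or $\lceil qn/\rho\rceil$ rows. These rows have distinct $j$, since $q<\rho$, and the first of them has $a<\rho$.

The entries of a block are consequently distinct variables $b_{hj}$, except that entries of the first column below the first row may be zero. Its largest leading square submatrix has a nonzero determinant polynomial, since the diagonal product cannot cancel. For generic $b$, every block has maximal rank.

Either all blocks have at least $\kappa$ rows or all have at most $\kappa$. The total rank is thus $\min\{\rho\kappa,qn\}$. It keeps this value for small $\eta\neq0$, and Step 1 applies to any such $\eta$. ∎

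### C. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Put $m=\lceil k/n\rceil$ and $\kappa=k-(m-1)n$. Then $1\le\kappa\le n$ and $N-1=mn+\kappa$. The hypothesis gives $L_{\min}\ge m+1$.

With $\epsilon=0$, Lemma 2 accepts any list of $N-1$ pairs (tuple, vector) of width at most $m+1$ that begins with $(\phi^0,e_1),\dots,(\phi^0,e_n)$.

Fix a tuple $\omega$ spanning $\mathbb C^\rho$. A *layer* is the list $(\omega,e_1),\dots,(\omega,e_n)$, placed in its own direct summand $\mathbb C^\rho$. It adds one to the width and $\rho n$ to (5). There are three cases.

1. **$D\ge(m+1)\rho$.** Use $m$ layers and $\kappa$ pairs from one more. Then (5) equals $\rho(N-1)$.

2. **$D\le m\rho$.** Form the same list in $\mathbb C^{(m+1)\rho}$. Apply a linear map that sends the first $m$ summands onto $\mathbb C^D$. Then (5) equals $Dn$.

3. **$D=m\rho+q$ with $1\le q<\rho$.** If $m=1$, apply Lemma 2 directly to the data of Lemma 3. If $m\ge2$, use $m-1$ layers, followed by the $n+\kappa$ pairs $(\chi^j,e_j)$ and $(\phi^h,b_h)$ of Lemma 3 in a further summand $\mathbb C^{\rho+q}$. In both situations the width is at most $m+1$, and (5) equals
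$$m\rho n+\min\{\rho\kappa,qn\}=\min\{\rho(N-1),Dn\}.$$

Each case attains the upper bound from Section III-D. ∎

*Proof of Theorem 1.* Let $\sigma=Dn-\operatorname{rank}T_X$. By (1) and (2),

$$\dim\Lambda(X)=k(n-1)-\sum_rc_r+\sigma. \tag{7}$$

The substitution $Z=P^{\mathsf T}BG^{\mathsf T}$ identifies the annihilator of the range of $T_X$ with the space of $L\times N$ matrices satisfying

$$X^{\mathsf T}Z=0,\qquad ZX^{\mathsf T}=0,\qquad (z_i^{(r)})^{\mathsf T}x_i^{(r)}=0\ \text{ for all }r,i .$$

This space has dimension $\sigma$. The last two conditions say that $Z_r=B_rG^{\mathsf T}$, where $B_r$ annihilates the range of $S_r$. If $c_r<0$, Lemma 1 forces $Z_r=0$.

Delete all such regions, leaving $R'$ regions and $L'$ bands.

If $L'>K$, the remaining image is generic and has the same row space, so $\sigma$ is unchanged. Proposition 1 applies to it, and is trivial if $R'=1$. Together with (1), it gives

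$$\sigma=\Big(\sum_r(c_r)_+-k(n-1)\Big)_+ . \tag{8}$$

If $L'\le K$, the remaining rows are independent, so $X^{\mathsf T}Z=0$ forces $\sigma=0$. Formula (8) still holds. This is clear if $R'=0$, and otherwise $\sum_r(c_r)_+=(L'-R')n-R'k\le k(n-1)$.

Substituting (8) into (7) gives $\delta$. ∎

### D. Proof of Theorem 2

Let $U$ and $W$ be the column and row spaces of a generic $X$. We first record three consequences of (3).

**(i) Every competing image is generic.** Let $\mathcal B\subsetneq\mathcal D$ be a fixed closed subset. Since $\delta=0$, the closure of $\Theta(\mathbb T\times\mathcal B)$ has smaller dimension than the image of $\Theta$. It is $\mathbb T$-invariant, so it cannot contain $\mathcal D$. Hence, for generic $X$, no $\lambda\in\Lambda(X)$ has $\lambda*X\in\mathcal B$. In particular, every competing image has rank exactly $K$.

**(ii) If $\lambda*X$ has row space $W\operatorname{diag}(\nu)$, with all $\nu_i\ne0$, then $\lambda$ is trivial.** Indeed, $(\lambda_{ri}/\nu_i)_i$ lies in $\ker S_r$, so it is constant by Lemma 1.

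**(iii) If $\gamma\in\mathbb C^R$ and $\gamma*x_i\in U$, then $\gamma$ is constant.** The array with column $i$ equal to $\gamma$ and all other columns zero lies in $\ker T_X$. By Proposition 1, it is a function of the row plus a function of the column. Since it has a zero column, $\gamma$ is constant.

*Case (a).* If $L_s\ge K$, then $X_s$ has row space $W$. For $\lambda\in\Lambda(X)$, the row space of $\lambda*X$ must then be $W\operatorname{diag}(\lambda_{s\cdot})$. Apply (ii).

In the other two cases we fix a generic submatrix $X^-$ and prove uniqueness for a generic extension of it. This suffices because the set of images with a non-unique correction is constructible.

*Case (b).* Let $X^-$ omit the spare band, which lies in region $s$. Then $\Lambda(X)\subseteq\Lambda(X^-)$, and the latter set is finite.

Take $\lambda\ne\mathbf 1$ in $\Lambda(X^-)$. By (i) and (ii), the row space $W'$ of $\lambda*X^-$ has dimension $K$ and differs from $W\operatorname{diag}(\lambda_{s\cdot})$. The omitted row $x$ is generic in $W$, so $x\operatorname{diag}(\lambda_{s\cdot})\notin W'$. Hence $\lambda\notin\Lambda(X)$.

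*Case (c).* By (a), we may assume all $L_r<K$. Let $\mathcal V(U)\subseteq\prod_r\mathbb P^{L_r-1}$ be the closure of the set of points $([u^{(1)}],\dots,[u^{(R)}])$, where $u\in U$ has no zero block. It is irreducible of dimension at most $K-1$, with equality for generic $U$ by (iii). We use the following result.

> **Projective reconstruction theorem** ([6]; [7, Theorem 1.1]). Suppose $2\le L_r<K$ for all $r$ and $\sum_r(L_r-1)\ge K$. Exclude the format with $R=K$ and all $L_r=2$. There is a dense Zariski-open set of $K$-dimensional subspaces of $\mathbb C^L$ such that any two members with $\mathcal V(U)=\mathcal V(U')$ satisfy $U'=\gamma*U$ for some $\gamma\in(\mathbb C^*)^R$.

Let $X^-$ omit the last pixel, so that $\Lambda(X^-)$ is finite. Take $\lambda\ne\mathbf 1$ in this set, and let $U'$ be the column space of $\lambda*X^-$. By (i), both $U$ and $U'$ belong to the open set of the theorem.

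If $\mathcal V(U')=\mathcal V(U)$, then $U'=\gamma*U$. Fact (iii) then shows that each $(\lambda_{ri}/\gamma_r)_r$ is constant. So $\lambda$ is trivial, a contradiction.

It follows that $\mathcal V(U)\not\subseteq\mathcal V(U')$. No region-wise rescaling of a generic $x_N\in U$ therefore lies in $U'$, and $\lambda$ does not extend to an element of $\Lambda(X)$. Finally, (iii) shows that $\mathbf 1$ extends only to $\mathbf 1$. ∎

### E. Proof of Proposition 2

Here $n=K$ and every $c_r=1$. By Lemma 1, the range of $S_r$ is a hyperplane. So there is a nonzero $2\times N$ matrix $Z_r$, unique up to scale, whose rows lie in $W^\perp$ and whose columns satisfy $(z_i^{(r)})^{\mathsf T}x_i^{(r)}=0$.

For generic $X$, no column of $Z_r$ vanishes. If one did, symmetry under permutations of the pixels would make all of them vanish.

Put $J(z_1,z_2)=(-z_2,z_1)$. Orthogonality in $\mathbb C^2$ gives $Jz_i^{(r)}=\lambda_{ri}x_i^{(r)}$ with $\lambda_{ri}\ne0$. All rows of $\lambda*X$ then lie in $W^\perp$, which has dimension $K$. After normalization, $\lambda\in\Lambda(X)$.

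Suppose $\lambda_{ri}=\gamma_r\nu_i$. Then $W\operatorname{diag}(\nu)\subseteq W^\perp$, that is,

$$\sum_{i=1}^{2K}\nu_i\,a_ia_i^{\mathsf T}=0 .$$

Matrices of the form $aa^{\mathsf T}$ span a space of dimension $K(K+1)/2\ge2K$, so $2K$ generic ones are independent. This contradicts $\nu_i\ne0$, so $\lambda$ is nontrivial. ∎

## References

[1] P. Sumanasekara et al., "Preprocessing algorithm leveraging geometric modeling for scale correction in hyperspectral images for improved unmixing performance," arXiv:2508.08431, 2025.

[2] R. A. Borsoi et al., "Spectral variability in hyperspectral data unmixing: A comprehensive review," arXiv:2001.07307.

[3] L. Drumetz et al., "Blind hyperspectral unmixing using an extended linear mixing model to address spectral variability," *IEEE Trans. Image Process.*, 2016.

[4] T. Imbiriba, R. A. Borsoi and J. C. M. Bermudez, "Generalized linear mixing model accounting for endmember variability," *ICASSP*, 2018.

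[5] P. Sturm and B. Triggs, "A factorization based algorithm for multi-image projective structure and motion," *ECCV*, 1996.

[6] R. Hartley and F. Schaffalitzky, "Reconstruction from projections using Grassmann tensors," *Int. J. Comput. Vis.*, 2009.

[7] A. Ito, M. Miura and K. Ueda, "Projective reconstruction in algebraic vision," arXiv:1710.06205.

[8] R. Hartley and A. Zisserman, *Multiple View Geometry in Computer Vision*, 2nd ed., Cambridge Univ. Press, 2004.

[9] L. Quan, "Invariants of six points and projective reconstruction from three uncalibrated images," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1995.

[10] L. Quan and T. Kanade, "Affine structure from line correspondences with uncalibrated affine cameras," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1997.

[11] T. Duff, K. Kohn, A. Leykin and T. Pajdla, "PLMP – Point-line minimal problems in complete multi-view visibility," *ICCV*, 2019.

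[12] K. Kiehn, A. Ardelt and K. Kohn, "PLMP – Point-line minimal problems for projective SfM," 2025.

[13] T. Duff and F. Rydell, "Metric multiview geometry – a catalogue in low dimensions," arXiv:2402.00648.

[14] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, 2010.

[15] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," *J. Combin. Theory Ser. B*, 2015.

[16] D. Eisenbud and S. Popescu, "The projective geometry of the Gale transform," *J. Algebra*, 2000.

[17] S. Carlsson and D. Weinshall, "Dual computation of projective shape and camera positions from multiple images," *Int. J. Comput. Vis.*, 1998.
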